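\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathrm F}
\newcommand{\T}{\mathsf T}
\newcommand{\sC}{\mathsf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\oS}{\overline\Sigma}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Sharp bounds for covariance estimation\\ using Markov chain Monte Carlo}
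\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many steps of a Markov chain the sample covariance needs when the chain has spectral gap $\lambda$ and the target has Poincar\'e constant $K$. For nearly isotropic targets in $\R^d$ and error $\eps$, the worst-case answer is of order
$\lambda^{-1}(d+K\log^2 d)(\eps^{-2}+\eps^{-1}\log d)$.
This improves a theorem of Kook and Zhang, and each remaining logarithm is necessary. No estimator can improve on the $\eps^{-2}$ term. When $K\le d/\log^3 d$, clipping the eigenvalues of short blocks removes the other term and gives the optimal complexity $d/(\lambda\eps^2)$. The upper bounds extend to arbitrary covariances and confidence levels, and do not need reversibility.
\end{abstract}

\section{Introduction}

We study the estimation of the covariance matrix $\Sigma$ of a distribution $\pi$ on $\R^d$ that is accessible only through Markov chain Monte Carlo (MCMC). This task arises when one rounds a convex body or learns a preconditioner for a sampler. Restarting a chain is expensive, so one usually takes a single trajectory $X_1,\dots,X_N$ of a $\pi$-stationary kernel $P$ and computes
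\[
\overline X=\frac1N\sum_{i=1}^N X_i,\qquad \oS=\frac1N\sum_{i=1}^N(X_i-\overline X)^{\otimes2}.
\]

Kook and Zhang \cite[Theorem 8]{KZ} analyzed $\oS$ when $\pi$ has Poincar\'e constant $K$ and $P$ is reversible with spectral gap $\lambda\ge0.99$. For $\delta\in(0,d)$, they showed that $|\oS-\Sigma|\preceq\eps\Sigma+\delta\,\Id$ with probability $1-O(1/d)$ when
\begin{equation}\label{eq:KZ}
N\asymp\frac{\tr\Sigma+K}{\eps\delta}\,\log^2\frac{d\max(d,K+\tr\Sigma)}{\delta}\,\log^2 d .
\end{equation}
For an isotropic log-concave target and $\delta=\eps$, this is at least of order $d\log^4 d/\eps^2$. Independent samples need only $d/\eps^2$, with a subexponential failure probability \cite{ALPT10,ALPT11}. The difference could come from the dependence, from the estimator, or from the proof.

\begin{center}
\textbf{Question:} Under a Poincar\'e inequality and a spectral gap, which of the logarithms in \eqref{eq:KZ} are necessary, and can another estimator avoid them?
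\end{center}

\subsection{Results}

\paragraph{The sample covariance.} Our main result is the sharp form of \eqref{eq:KZ}.

\begin{thm}[Informal; see Theorems~\ref{thm:add} and~\ref{thm:lower}]
For any $\lambda,\eps\in(0,1]$ and $\delta>0$, we have $|\oS-\Sigma|\preceq\eps\Sigma+\delta\,\Id$ with probability $1-1/d$ once
\[
N\gtrsim\frac{\tr\Sigma+K\log^2 d}{\lambda\delta}\Bigl(\frac1\eps+\log d\Bigr).
\]
For nearly isotropic targets, $\delta\asymp\eps$ and $\lambda\le0.99$, this is optimal for $\oS$ up to a universal constant, jointly in $d,K,\lambda$ and $\eps$.
\end{thm}

This saves a factor of at least $\log d$ over \eqref{eq:KZ} for all these parameters. It saves at least $\log^4 d$ when $\eps\le1/\log d$ and $K\le\tr\Sigma/\log^2d$.

\paragraph{Other estimators.} In the nearly isotropic case, every estimator needs order $(d+K\log^2d)/(\lambda\eps^2)$ samples. In particular, the factor $\log^2 d$ on the Poincar\'e constant is necessary even for independent samples. The additional term $\eps^{-1}\log d$ is a cost of using $\oS$: a chain can hold still for $\lambda^{-1}\log d$ steps, which creates an outlying eigenvalue. We give a polynomial-time estimator that suppresses such eigenvalues (Theorem~\ref{thm:clip}) and needs only $d/(\lambda\eps^2)$ samples when $K\le d/\log^3d$.

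These results determine the minimax complexity whenever $K\le d/\log^3d$, or $\eps\le1/\log d$, or the samples are independent. In the remaining range, our upper and lower bounds on the minimax complexity differ by a factor of at most $O(\log d)$.

\paragraph{Applications.} Kook and Zhang ask for a Markovian analogue of the subexponential guarantee in \cite{ALPT10}. For nearly isotropic log-concave targets, we obtain failure probability $e^{-d^{1/4}}$ from $O(d/(\lambda\eps^2))$ steps of any chain with gap $\lambda$ (Corollary~\ref{cor:lc}).

\subsection{Related work}

\paragraph{Covariance estimation.} For independent samples, bounds without logarithms are known under log-concavity \cite{ALPT10,ALPT11} and under moment assumptions \cite{SV,Tik}. Under a Poincar\'e inequality the relevant moment constants grow with $K$, and in those bounds they multiply the dimension. Here $K$ enters additively. Truncating the eigenvalues of the summands is a standard device for heavy-tailed matrices \cite{Min}. We apply it to blocks of a trajectory.

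\paragraph{Estimation from MCMC output.} The closest work is \cite{KZ}. Liu, Peng, Stepin and Tang \cite[Lemma A.10]{LPST} use a related estimate, up to polylogarithmic factors, for isotropic rounding. Hird, Maire and Negrea \cite{HMN} compare a thinned chain with independent samples. Nakakita \cite{Nak} proves concentration without logarithms for the unadjusted Langevin algorithm with a smooth, strongly log-concave target. That proof uses a log-Sobolev inequality for the whole trajectory. Theorem~\ref{thm:lower} shows that a spectral gap alone cannot give the same conclusion for $\oS$.

\paragraph{Matrix concentration.} Matrix Bernstein inequalities for Markov chains \cite{NSW,PXZ} multiply the variance by $\log d$. The theory of intrinsic freeness removes this factor for many Gaussian and independent sums \cite{BBvH,BvH}, and for chains under $\psi$-dependence assumptions \cite{VS}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock} approach matrix concentration through operators on Fock spaces. Our Lemma~\ref{lem:plain} is a bound of this kind, and we claim no novelty for it. Our technical contribution is its weighted version, Proposition~\ref{prop:weighted}, and the verification of that version for blocks of a Markov chain. Blocking goes back to Bernstein. The use of a gradually weakening norm is borrowed from Ovsyannikov's method for differential equations.

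\subsection{Organization}
After the definitions in \S\ref{sec:prelim}, we state the results and outline the argument in \S\ref{sec:main}. Applications appear in \S\ref{sec:app}. The proofs are in \S\ref{sec:proofs} and \S\ref{sec:appproofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $x^{\otimes2}=xx^\T$. For matrices, $\|A\|$ and $\|A\|_\F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\tr A^\T B$. The relation $|A|\preceq B$ means $-B\preceq A\preceq B$. For $A\succeq0$ and $M>0$, the matrix $A\wedge M$ is obtained by replacing each eigenvalue $z$ by $\min(z,M)$. We write $\E[Z;\mathcal E]=\E[Z\ind_{\mathcal E}]$. The letters $C,c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

\subsection{Background}
\begin{defn}
The \emph{Poincar\'e constant} $\cpi(\pi)$ is the least $K$ for which all smooth $f$ satisfy
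\begin{equation}\tag{PI}\label{eq:PI}
\var_\pi f\le K\,\E_\pi|\nabla f|^2 .
\end{equation}
\end{defn}
Testing on linear functions gives $\|\Sigma\|\le\cpi(\pi)$.

\begin{defn}
A $\pi$-stationary kernel $P$ has \emph{spectral gap} $\lambda\in(0,1]$ if $\|Pf\|_{L^2(\pi)}\le(1-\lambda)\|f\|_{L^2(\pi)}$ whenever $\E_\pi f=0$.
\end{defn}
The case $\lambda=1$ is that of independent samples.

\section{Covariance estimation from one trajectory}\label{sec:main}

\begin{assumption}\label{as}
The distribution $\pi$ has mean $\mu$, covariance $\Sigma\ne0$ and $\cpi(\pi)\le K$. The sequence $(X_i)_{i\ge1}$ is a Markov chain with $X_1\sim\pi$ and a $\pi$-stationary kernel $P$ of spectral gap $\lambda$.
\end{assumption}

We use the following inequality of Neeman, Shi and Ward, with its numerical constants suppressed.

\begin{thm}[{\cite[Theorem 2.2]{NSW}}]\label{thm:NSW}
Let $(X_i)$ be a stationary chain with spectral gap at least $1/2$. Let $F$ take values in the symmetric $r\times r$ matrices, with $\E_\pi F=0$, $\|F\|\le M$ and $\|\E_\pi F^2\|\le\sigma^2$. Then for all $t>0$,
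\[
\P\Bigl(\Bigl\|\sum_{i=1}^nF(X_i)\Bigr\|>C(\sigma\sqrt{nt}+Mt)\Bigr)\le2r^2e^{-t}.
\]
\end{thm}

\subsection{Main results}
Throughout, $\eps\in(0,1]$, $\delta>0$, $\eta\in(0,1/2]$ and $L=\log(d/\eta)$.

\begin{thm}[Additive form]\label{thm:add}
Under Assumption~\ref{as}, we have $|\oS-\Sigma|\preceq\eps\Sigma+\delta\,\Id$ with probability at least $1-\eta$, provided
\[
N\ge C\,\frac{\tr\Sigma+KL^2}{\lambda\delta}\Bigl(\frac1\eps+L\Bigr).
\]
If $\lambda=1$, the factor $1/\eps+L$ can be replaced by $1/\eps$.
\end{thm}

\begin{thm}[Operator norm form]\label{thm:op}
Under Assumption~\ref{as}, for every $N\ge1$, with probability at least $1-\eta$,
\[
\|\oS-\Sigma\|\lesssim\sqrt{\frac{\|\Sigma\|\,(\tr\Sigma+KL^2)}{\lambda N}}+L\cdot\frac{\tr\Sigma+KL^2}{\lambda N}.
\]
If $\lambda=1$, the leading factor $L$ in the last term can be dropped.
\end{thm}

Our second estimator uses no knowledge of $\mu$, $\Sigma$ or $K$. Below, $c_*$ is a small universal constant and $L_*=\log(d(1+\lambda N)/\eta)$.

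\begin{alg}[Block clipping]\label{alg}
The input is $X_1,\dots,X_N$ and $\lambda,\eps,\delta,\eta$.
\begin{enumerate}
\item Set $p=\lceil L_*\rceil+10$. If $\eps\le1/p$, return $\hS=\oS$.
\item Set $k=\lceil3/\lambda\rceil$ and $n=\lfloor N/k\rfloor$, and keep $X_k,X_{2k},\dots,X_{nk}$.
\item Set $b=\lceil2p\log(n+1)\rceil$ and form $m=\lfloor n/b\rfloor$ consecutive blocks of $b$ kept points.
\item Let $\widehat B_j=\sum_{x\in\text{block }j}(x-\bar x_j)^{\otimes2}$, where $\bar x_j$ is the average of block $j$.
\item Return $\hS=\frac1{mb}\sum_{j=1}^m(\widehat B_j\wedge M)$, where $M=c_*\delta n$.
\end{enumerate}
\end{alg}

\begin{thm}[Clipped estimator]\label{thm:clip}
Under Assumption~\ref{as}, we have $|\hS-\Sigma|\preceq\eps\Sigma+\delta\,\Id$ with probability at least $1-\eta$, provided
\[
N\ge\frac C\lambda\Bigl(\frac{\tr\Sigma+KL_*^3}{\eps\delta}+\frac{L_*^4}{\eps^2}\Bigr).
\]
\end{thm}

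Let $\mathcal M(d,K,\lambda)$ be the class of pairs $(\pi,P)$ in Assumption~\ref{as} with $\frac12\Id\preceq\Sigma\preceq2\,\Id$. Call an estimator \emph{$\eps$-accurate} if, for every pair in this class, it is within $\eps$ of $\Sigma$ in operator norm with probability at least $0.9$.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $d,K\ge C$ and $\eps\le c$.
\begin{enumerate}
\item If some estimator is $\eps$-accurate, then $N\gtrsim(d+K\log^2d)/(\lambda\eps^2)$.
\item If $\lambda\le0.99$ and $\oS$ is $\eps$-accurate, then also $N\gtrsim(d+K\log^2d)\log d/(\lambda\eps)$.
\end{enumerate}
Both statements remain true if the class is restricted to reversible kernels.
\end{thm}

\begin{rem}[Warm starts]
Suppose instead that $X_1\sim\pi_0$. By Cauchy--Schwarz, an event of stationary probability $\eta$ then has probability at most $\sqrt{(1+\chi^2(\pi_0\,\|\,\pi))\eta}$. So the upper bounds remain valid after adding $\log(1+\chi^2(\pi_0\,\|\,\pi))$ to $L$ and $L_*$ and adjusting constants.
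\end{rem}

\paragraph{Proof sketch.}
We bound a moment of order $2p$, where $p\asymp L$, after truncating at $|X-\mu|^2\le R\asymp\tr\Sigma+Kp^2$. This moment is a polynomial in the data, so the spectral gap lets us treat well-separated blocks as independent. Let $S$ be the centered sum of the blocks. For a fixed vector $u$, each term in the Hoeffding decomposition of $S^pu$ involves at most $p$ blocks.

A single block can have norm $pR$, so the triangle inequality bounds a sum of $p$ blocks only by $p^2R$. To avoid this loss, we weight each term by an exponential of the norm of the sum of its blocks. A new block increases the weight only through its overlap with a fixed subspace of small dimension. The Poincar\'e inequality makes this overlap small, even though the points within a block are dependent.

\section{Applications}\label{sec:app}

\begin{cor}[Nearly isotropic targets]\label{cor:minimax}
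Let $d,K\ge C$ and $\eps\le c$. For $\lambda\le0.99$, the number of samples that $\oS$ needs to be $\eps$-accurate on $\mathcal M(d,K,\lambda)$ is of order
\[
\frac{d+K\log^2d}{\lambda}\Bigl(\frac1{\eps^2}+\frac{\log d}\eps\Bigr).
\]
If $K\le d/\log^3d$, or $\eps\le1/\log d$, or $\lambda=1$, then the number needed by the best estimator is of order $(d+K\log^2d)/(\lambda\eps^2)$.
\end{cor}

\begin{cor}[Log-concave targets]\label{cor:lc}
Under Assumption~\ref{as}, let $\pi$ have a log-concave density and let $d\ge2$.
\begin{enumerate}
\item If $N\ge C\lambda^{-1}d\,(\eps^{-2}+\eps^{-1}\log d)$, then $|\oS-\Sigma|\preceq\eps\Sigma$ with probability at least $1-1/d$.
\item If $\frac12\Id\preceq\Sigma\preceq2\,\Id$, then $O(d/(\lambda\eps^2))$ steps suffice to estimate $\Sigma$ within $\eps$ in operator norm, with probability at least $1-e^{-d^{1/4}}$.
\end{enumerate}
\end{cor}

The first part covers uniform distributions on convex bodies, which are the targets in isotropic rounding.

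\section{Details for the main results}\label{sec:proofs}

\subsection{Consequences of the spectral gap}
In this subsection $\lambda\ge7/8$. Let $\Phi$ be a function of $(X_i)_{i\le t}$ and $\Psi$ a function of $(X_i)_{i\ge t+g}$, both with values in the same Euclidean space. Conditioning on $X_t$ and $X_{t+g}$ gives
\begin{equation}\label{eq:mix}
|\E\langle\Phi,\Psi\rangle-\langle\E\Phi,\E\Psi\rangle|\le8^{-g}(\E|\Phi|^2\,\E|\Psi|^2)^{1/2}.
\end{equation}
Hence centered functions $\Phi_j$ of disjoint time intervals satisfy
\begin{equation}\label{eq:var}
\E\Bigl|\sum_j\Phi_j\Bigr|^2\le2\sum_j\E|\Phi_j|^2 .
\end{equation}
Next, let $z(x)$ take values in a subspace of dimension at most $r$, with $|z|^2\le\tau$ and $b\,\|\E_\pi z^{\otimes2}\|\le\tau$. Theorem~\ref{thm:NSW} gives
\begin{equation}\label{eq:chernoff}
\P\Bigl(\Bigl\|\sum_{i=1}^bz(X_i)^{\otimes2}\Bigr\|>t\tau\Bigr)\le Cr^2e^{-ct}\qquad(t>0).
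\end{equation}

\begin{lem}[Visits to a small set]\label{lem:visits}
Let $V=\#\{i\le b:X_i\in A\}$ and $q=\pi(A)$. If $bq\le1/7$, then $\E[e^V;V\ge1]\le8bq$.
\end{lem}
\begin{proof}
The operator $\ind_AP^g\ind_A$ on $L^2(\pi)$ has norm at most $q+8^{-g}$. These bounds sum to at most $2/7$ over $1\le g\le b$. Summing over the first of $j$ visit times and the gaps between them gives $\E\binom Vj\le bq(2/7)^{j-1}$. Thus $\E e^V-1=\sum_{j\ge1}(e-1)^j\E\binom Vj\le4bq$. Finally, $e^V\le2(e^V-1)$ when $V\ge1$.
\end{proof}

\begin{lem}[Independent blocks]\label{lem:blocks}
Let $p\ge1$ be an integer and $b=\lceil2p\log(n+1)\rceil$. Take $m\le n/b$ blocks of $b$ consecutive states, with at least $b$ steps between any two. Let $Z_j$ be a symmetric matrix depending on block $j$, with $\|Z_j\|_\F\le2bR$. If the $\widetilde Z_j$ are independent and have the same individual laws as the $Z_j$, then
\[
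\E\tr\Bigl(\sum_jZ_j\Bigr)^{2p}\le\E\tr\Bigl(\sum_j\widetilde Z_j\Bigr)^{2p}+(2R)^{2p}.
\]
\end{lem}
\begin{proof}
Take the $\widetilde Z_j$ independent of the chain, and replace $Z_j$ by $\widetilde Z_j$ in order of time. At step $j$, condition on $\widetilde Z_1,\dots,\widetilde Z_{j-1}$, and put $U=\sum_{i<j}\widetilde Z_i+Z_j$ and $W=\sum_{i>j}Z_i$. The replacement makes $U$ and $W$ independent without changing their laws.

Expand $\tr(U+W)^{2p}$ into words. Words in one letter keep their expectation. Any other word is $\tr(U^{i_1}W^{l_1}\cdots U^{i_t}W^{l_t})$ with positive exponents. This is the inner product of $U^{i_1}\otimes\dots\otimes U^{i_t}$ with a rearrangement of the entries of $W^{l_1}\otimes\dots\otimes W^{l_t}$. These tensors have Euclidean norms at most $\|U\|_\F^{i_1+\dots+i_t}$ and $\|W\|_\F^{l_1+\dots+l_t}$. By \eqref{eq:mix}, summed over the words, the step changes the expectation by at most $8^{-b}(2mbR)^{2p}$. There are at most $n$ steps, and $8^b\ge n^{2p+1}$.
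\end{proof}

\subsection{Tails under Poincar\'e}
We follow the argument of Gromov and Milman \cite{GM}, keeping track of the prefactor.

\begin{lem}\label{lem:tail}
Let $Y$ be a $1$-Lipschitz affine function of $X\sim\pi$, with $\E|Y|^2\le T$. For $\tau\ge8T$,
\[
\P(|Y|^2>\tau)\le\frac{8T}\tau\,e^{-\sqrt{\tau/K}/12}.
\]
If also $\tau\ge K$, then $\E[|Y|^4;|Y|^2>\tau]\lesssim T\tau\,e^{-\sqrt{\tau/K}/12}$.
\end{lem}
\begin{proof}
Let $q(t)=\P(|Y|>t)$, and suppose that $t>0$ and $q(t)\le1/2$. Let $f$ be a smooth function of $|Y|$ that increases from $0$ to $1$ on $[t,t+4\sqrt K]$, with slope at most $1/(2\sqrt K)$. Since $(\E f)^2\le q(t)\E f^2$, inequality \eqref{eq:PI} gives
\[
\tfrac12q(t+4\sqrt K)\le\var f\le\tfrac14q(t).
\]
Start from $q(\sqrt\tau/2)\le4T/\tau$ and iterate $\lfloor\sqrt{\tau/K}/8\rfloor$ times. This proves the first bound, and integrating it proves the second.
\end{proof}

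\subsection{Moments of a sum of independent blocks}

Let $\xi_1,\dots,\xi_m$ be i.i.d., let $Z_j=Z(\xi_j)$ be bounded, centered, symmetric $d\times d$ matrices, and let $S=\sum_jZ_j$. Fix an integer $p\ge\max(1,\log d)$, and let $\E_j$ denote integration over $\xi_j$.

Let $\mathcal H$ be the Hilbert space of families $\psi=(\psi_I)$, indexed by $I\subseteq[m]$ with $|I|\le p$, where $\psi_I$ is an $\R^d$-valued function of $(\xi_j)_{j\in I}$. Its norm is given by $\|\psi\|_0^2=\sum_I\E|\psi_I|^2$. Define
\[
(\sC\psi)_I=\sum_{j\in I}Z_j\psi_{I\setminus j},\qquad
(\mathsf D\psi)_I=\sum_{j\in I}Z_j\psi_I,\qquad
(\mathsf E\psi)_I=\sum_{j\in I}\E_j[Z_j\psi_I].
\]
The adjoint of $\sC$ is given by $(\sC^*\psi)_I=\sum_{j\notin I}\E_j[Z_j\psi_{I\cup j}]$ for $|I|<p$.

Every square-integrable function of $(\xi_j)$ has an orthogonal Hoeffding decomposition $\sum_I\psi_I$, in which $\E_j\psi_I=0$ for all $j\in I$. For $j\notin I$, the product $Z_j\psi_I$ is a Hoeffding component with index $I\cup j$. For $j\in I$, it splits into $\E_j[Z_j\psi_I]$, with index $I\setminus j$, and a remainder with index $I$. So on functions whose components have $|I|<p$,
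\begin{equation}\label{eq:ladder}
\text{multiplication by }S\text{ acts on the components as }\sC+\sC^*+\mathsf D-\mathsf E .
\end{equation}

\begin{lem}\label{lem:plain}
Suppose that $\|\E Z^2\|\le\sigma^2$ and $\E\langle Z,A\rangle^2\le v^2\|A\|_\F^2$ for all $A$. Then $\|\sC\psi\|_0^2\le m(\sigma^2+pv^2)\|\psi\|_0^2$ for all $\psi\in\mathcal H$. If also $\|Z\|\le z$, then
\[
(\E\tr S^{2p})^{1/2p}\lesssim\sqrt{m(\sigma^2+pv^2)}+pz .
\]
\end{lem}
\begin{proof}
Expand $\sum_I\E|(\sC\psi)_I|^2$. The diagonal terms contribute at most $m\sigma^2\|\psi\|_0^2$. For distinct $j,l\in I$, condition on all variables except $\xi_j,\xi_l$, and write $f(\xi_l)=\psi_{I\setminus j}$ and $g(\xi_j)=\psi_{I\setminus l}$. In coordinates,
\begin{align*}
\E\langle Z_jf,Z_lg\rangle&=\sum_{a,b,c}\E[(Z_j)_{ab}\,g_c]\;\E[(Z_l)_{ac}\,f_b]\\
&\le\Bigl(\sum_c\|\E[g_cZ_j]\|_\F^2\Bigr)^{1/2}\Bigl(\sum_b\|\E[f_bZ_l]\|_\F^2\Bigr)^{1/2}
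\le\frac{v^2}2\bigl(\E|f|^2+\E|g|^2\bigr).
\end{align*}
The last step uses $\|\E[\phi Z]\|_\F^2\le v^2\E\phi^2$ for scalar $\phi$, which follows by duality. So the cross terms contribute at most $mpv^2\|\psi\|_0^2$.

The operators $\mathsf D$ and $\mathsf E$ have norm at most $pz$. Apply \eqref{eq:ladder} $p$ times to each standard basis vector $u$. The claim follows from $\E\tr S^{2p}=\sum_u\E|S^pu|^2$ and $d\le e^p$.
\end{proof}

The next result replaces $pz$ by $z$ for positive summands that have small overlap with every fixed subspace of low dimension.

\begin{prop}[Weighted moment bound]\label{prop:weighted}
Let $Z=G-\E G$ with $G=G(\xi)\succeq0$. Let $\beta,R,\Theta,M,r>0$ satisfy $p\Theta\le M\lesssim pR$, $\beta\le\Theta$ and $\beta R\le\Theta^2$. Suppose that
\[
\|G\|\le M,\qquad\tr G\le r\Theta,\qquad\|\E G\|\le\beta,\qquad\|\E G^2\|\lesssim\beta R .
\]
Put $G'=G\wedge(p\Theta)$ and $\Delta_Q=\|QG'Q\|/(4\Theta)$. Suppose that every orthogonal projection $Q$ of rank at most $r$ satisfies
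\begin{equation}\label{eq:H}
\E[e^{2\Delta_Q};\Delta_Q>\alpha]\lesssim\frac{\beta}{p^3R},
\end{equation}
and that one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha=p^{-1/2}$, and $\var\langle G,A\rangle\lesssim\beta R\|A\|_\F^2/p$ for all $A$;
\item[(b)] $\alpha\le1$ and $p\Theta=R$.
\end{enumerate}
Then $(\E\tr S^{2p})^{1/2p}\lesssim\sqrt{m\beta R}+M$.
\end{prop}

\begin{proof}
\emph{The weights.} For $|I|\le p$ and $\theta\in\R$, put
\[
A_I=\sum_{j\in I}G_j',\qquad h_I=\frac{\max(\|A_I\|,3p\Theta)}{8\Theta},\qquad
\|\psi\|_\theta^2=\sum_I\E\bigl[e^{2\theta h_I}|\psi_I|^2\bigr].
\]
Let $Q=Q_I$ project onto the eigenspaces of $A_I$ with eigenvalue above $p\Theta$. Its rank is at most $\tr A_I/(p\Theta)\le r$. For $j\notin I$, positivity of $G_j'$ gives
\[
A_I+G_j'\preceq A_I+2QG_j'Q+2(\Id-Q)G_j'(\Id-Q).
\]
The right side is block diagonal. Its two blocks have norms at most $\|A_I\|+2\|QG_j'Q\|$ and $3p\Theta$. Therefore
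\begin{equation}\label{eq:incr}
0\le h_{I\cup j}-h_I\le\Delta:=\Delta_{Q_I}(\xi_j).
\end{equation}
Since $Q_I$ is independent of $\xi_j$, the bound \eqref{eq:H} applies to $\Delta$ under $\E_j$. In particular $\E_je^{2\Delta}\lesssim1$, because $\beta\le\Theta\lesssim R$.

\emph{The operator $\sC$.} We claim that
\begin{equation}\label{eq:create}
\|\sC\psi\|_{\theta-1/p}\lesssim\sqrt{m\beta R}\,\|\psi\|_\theta\qquad(|\theta|\le1).
\end{equation}
In case (a), let $\phi_I=e^{\theta h_I}\psi_I$, so that $\|\phi\|_0=\|\psi\|_\theta$. Then
\[
e^{\theta h_J}(\sC\psi)_J=(\sC\phi)_J+\sum_{j\in J}\bigl(e^{\theta(h_J-h_{J\setminus j})}-1\bigr)Z_j\phi_{J\setminus j}.
\]
Lemma~\ref{lem:plain} bounds the first term. For the second, $\|Z\|\le M$ and \eqref{eq:H} give
\[
\bigl\|\E_j[(e^\Delta-1)^2Z_j^2]\bigr\|\le\frac3p\|\E Z^2\|+M^2\,\E_j[e^{2\Delta};\Delta>p^{-1/2}]\lesssim\frac{\beta R}p .
\]
By \eqref{eq:incr} and Cauchy--Schwarz over $j\in J$, the second term has total squared norm $\lesssim pm\cdot(\beta R/p)\|\phi\|_0^2$. Since $\|\cdot\|_{\theta-1/p}\le\|\cdot\|_\theta$, this proves \eqref{eq:create}.

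In case (b), let $H$ be the function $z\mapsto\max(z,z^2/R)$ applied to $G$. Then $G=(G')^{1/2}H^{1/2}$, so Cauchy--Schwarz gives
\[
|(\sC\psi)_J|^2\le2\|A_J\|\sum_{j\in J}\psi_{J\setminus j}^\T H_j\psi_{J\setminus j}+2p\beta^2\sum_{j\in J}|\psi_{J\setminus j}|^2 .
\]
We have $\|A_J\|e^{-2h_J/p}\le8p\Theta=8R$ and $p\beta\le R$. Also $\|\E H\|\lesssim\beta$ and $\|H\|\lesssim p^2R$, so \eqref{eq:H} gives $\|\E_j[e^{2\Delta}H_j]\|\lesssim\beta$. Multiply the last display by $e^{2(\theta-1/p)h_J}$ and use $e^{2\theta h_J}\le e^{2\Delta}e^{2\theta h_{J\setminus j}}$. Integrating and summing over $J$ proves \eqref{eq:create}.

\emph{The other operators.} Let $\theta\in[1/p,1]$. The norms $\|\cdot\|_\theta$ and $\|\cdot\|_{-\theta}$ are dual. So \eqref{eq:create}, with $1/p-\theta$ in place of $\theta$, gives
\[
\|\sC^*\psi\|_{\theta-1/p}\lesssim\sqrt{m\beta R}\,\|\psi\|_\theta .
\]
Since $G\preceq\frac M{p\Theta}G'$ and $p\beta\le M$, we have $\|\sum_{j\in I}Z_j\|\le M(1+8h_I/p)\le8Me^{h_I/p}$. Hence $\|\mathsf D\psi\|_{\theta-1/p}\le8M\|\psi\|_\theta$.

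For $j\in I$, the vector $\E_j[Z_j\psi_I]$ does not depend on $\xi_j$, and its squared length is at most $\|\E Z^2\|\,\E_j|\psi_I|^2$. Both inequalities in \eqref{eq:incr} now give
\[
\E\bigl[e^{2\theta h_I}|\E_j[Z_j\psi_I]|^2\bigr]\lesssim\beta R\,\E\bigl[e^{2\theta h_{I\setminus j}}|\psi_I|^2\bigr]\le\Theta^2\,\E\bigl[e^{2\theta h_I}|\psi_I|^2\bigr].
\]
Thus $\|\mathsf E\psi\|_\theta\lesssim p\Theta\|\psi\|_\theta\le M\|\psi\|_\theta$.

\emph{Iteration.} A constant unit vector $u$, viewed in $\mathcal H$, has $\|u\|_1=e^{3p/8}$. Apply \eqref{eq:ladder} $p$ times, lowering $\theta$ from $1$ to $0$ in steps of $1/p$. This gives $\E|S^pu|^2\le(C(\sqrt{m\beta R}+M))^{2p}$. Sum over a basis to finish.
\end{proof}

\subsection{Proof details}

We work in the following setting. The chain has gap $\lambda\ge7/8$. The vector $Y_i=Y(X_i)$ is a $1$-Lipschitz affine function of the state, not necessarily centered, and we write $d$ for its dimension. The parameters satisfy
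\begin{equation}\label{eq:setting}
\E Y^{\otimes2}\preceq s\,\Id,\qquad T=\E|Y|^2,\qquad p\ge\max(10,\log d),\qquad R\ge C_0\bigl(T+(K+s)p^2\bigr),
\end{equation}
where $p$ is an integer. Put $\kappa=R/s\ge C_0p^2$ and $\ell=\log\kappa$.

We use three large universal constants $C_1,C_2,C_0$, with $C_0$ chosen last. Implicit constants in Lemma~\ref{lem:overlap} and Proposition~\ref{prop:main} may depend on $C_1,C_2$, but not on $C_0$.

A \emph{truncation} is a function $y=Y\ind_\Omega$ of the state with $|y|^2\le R$. For a block of length $b$, let $B=\sum_{i=1}^by_i^{\otimes2}$, where $y_i=y(X_i)$. If $n\le\kappa^4$, then the block length $b=\lceil2p\log(n+1)\rceil$ satisfies
\begin{equation}\label{eq:b}
b\le9p\ell\le\kappa/7 .
\end{equation}

\subsubsection{Overlap of a block with a subspace}

\begin{lem}\label{lem:overlap}
Assume \eqref{eq:setting} and \eqref{eq:b}, and let $G$ be a function of the block with $0\preceq G\preceq B$. In each of the following cases, $rs\le\Theta$, and \eqref{eq:H} holds with $\beta=bs$ and $\alpha=p^{-1/2}$:
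\begin{enumerate}
\item[(i)] $\ell\le4p$, $\Theta=C_1R$ and $r=b$;
\item[(ii)] $\ell>4p$, $\Theta=C_1R$, $r=p$, and $G=0$ whenever more than $C_1p$ of the $y_i$ are nonzero;
\item[(iii)] $\ell\le4p$, $R\ge C_0(Kp^3+sp^4)$, $\Theta=R/p$ and $r=pb$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\tau=\Theta/(C_2\sqrt p\,\ell)$ in cases (i) and (iii), and $\tau=R/p^{3/2}$ in case (ii). Then $8rs\le\tau\le\Theta$. Indeed, in the three cases the first inequality follows from
\[
72C_2p^{3/2}\ell^2\le\kappa,\qquad 8p^{5/2}\le\kappa,\qquad72C_2p^{7/2}\ell^2\le\kappa .
\]
For large $C_0$, these hold because $\kappa\ge C_0p^2$, $\kappa>e^{4p}$ and $\kappa\ge C_0p^4$, respectively.

In every case $r\lesssim p^3$, $\Theta\ge\max(R/p,\,C_0Kp^2)$ and $\tau\gtrsim\Theta/p^{3/2}$. Fix $Q$ of rank at most $r$, so that $\E|QY|^2\le rs$. For large $C_0$, Lemma~\ref{lem:tail} gives
\begin{align}
\P(|Qy|^2>\tau)&\le Cp^6\kappa^{-1}e^{-c\sqrt{C_0}\,p^{1/4}}\le(p^3\kappa)^{-1},\label{eq:q1}\\
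\P(|Qy|^2>\Theta)&\le Cp^4\kappa^{-1}e^{-\sqrt{C_0}\,p/12}\le e^{-p}(p^3\kappa)^{-1}.\label{eq:q2}
\end{align}
The right side of \eqref{eq:H} is $b/(p^3\kappa)$. Since $\Delta_Q\le p/4$, by \eqref{eq:q2} the event $\{\max_i|Qy_i|^2>\Theta\}$ contributes at most this amount.

Outside that event, $4\Delta_Q\le\zeta+V$, where
\[
\zeta=\frac1\Theta\Bigl\|\sum_{i=1}^b(Qy_i)^{\otimes2}\ind\{|Qy_i|^2\le\tau\}\Bigr\|,\qquad V=\#\{i:|Qy_i|^2>\tau\}.
\]
If also $\Delta_Q>\alpha$, then $\zeta>\alpha$ or $V\ge1$, and so
\[
e^{2\Delta_Q}\le e^{\max(\zeta,V)}\le e^\zeta\ind\{\zeta>\alpha\}+e^V\ind\{V\ge1\}.
\]
By \eqref{eq:b}, \eqref{eq:q1} and Lemma~\ref{lem:visits}, the second term has expectation at most $8b/(p^3\kappa)$.

In case (ii) the first term vanishes whenever $G\ne0$, since then $\zeta\le C_1p\tau/\Theta=\alpha$. In the other two cases $bs\le\tau$, so \eqref{eq:chernoff} gives $\P(\zeta>z)\le Cr^2e^{-5\sqrt p\,\ell z}$ for large $C_2$. Since $r\le\Theta/s\lesssim\kappa$, integration yields
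\[
\E[e^\zeta;\zeta>\alpha]\lesssim r^2\kappa^{-5}\lesssim\kappa^{-3}\le(p^3\kappa)^{-1}.\qedhere
\]
\end{proof}

\subsubsection{The sample covariance}

\begin{prop}\label{prop:main}
Assume \eqref{eq:setting}. Let $S_n=\sum_{i=1}^n(Y_i^{\otimes2}-\E Y^{\otimes2})$ and $a=\sqrt{nsR}+pR$. Then
\begin{equation}\label{eq:controlled}
\E(\|S_n\|-Ca)_+\lesssim e^{-p}a .
\end{equation}
For independent samples, this holds with $a=\sqrt{nsR}+R$.
\end{prop}

\begin{proof}
Call a random symmetric matrix $W$ \emph{controlled} if it satisfies \eqref{eq:controlled} in place of $S_n$. A sum of a bounded number of controlled matrices is controlled. Each of the bounds $\E\|W\|_\F^2\lesssim e^{-2p}a^2$ and $\E\tr W^{2p}\le(Ca)^{2p}$ implies that $W$ is controlled. For the second, use $(z-t)_+\le z^{2p}/t^{2p-1}$.

\emph{Step 1: truncation.} Since $T\le ds\le e^ps$, Lemma~\ref{lem:tail} gives, for large $C_0$,
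\begin{equation}\label{eq:fourth}
\E[|Y|^4;|Y|^2>R]\le e^{-2p}sR .
\end{equation}
By \eqref{eq:var}, the centered contribution of the samples with $|Y_i|^2>R$ is controlled.

The centered contribution of those with $|Y_i|^2\le R/p$ is also controlled. Indeed, by Theorem~\ref{thm:NSW} with $M=R/p$ and $\sigma^2=sR/p$, its norm exceeds $Caz$ with probability at most $2e^{2p-pz}$, for every $z\ge1$.

It therefore suffices to treat the truncation
\[
y=\begin{cases}Y\ind\{|Y|^2\le R\}&\text{if }\ell\le4p,\\ Y\ind\{R/p<|Y|^2\le R\}&\text{if }\ell>4p.\end{cases}
\]
For symmetric $A$ with $\|A\|_F=1$, inequality \eqref{eq:PI} gives $\var(Y^\T AY)\le4K\E|AY|^2\le4Ks$. It follows that $\var(y^\T Ay)\lesssim sR/p$. When $\ell\le4p$, this uses \eqref{eq:fourth}. When $\ell>4p$, it uses $\E(y^\T Ay)^2\le\E(Y^\T AY)^2\le4Ks+ds^2$ and $ds\le e^{-3p}R$.

By \eqref{eq:var}, a block of any length $b$ thus satisfies
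\begin{equation}\label{eq:Bmom}
\|\E B\|\le bs,\qquad\|\E(B-\E B)^2\|\le2bsR,\qquad\var\langle B,A\rangle\lesssim bsR\|A\|_\F^2/p .
\end{equation}
Take $b=\lceil2p\log(n+1)\rceil$. Split the centered sum into the odd full blocks, the even full blocks, and one incomplete block.

\emph{Step 2: the case $n>\kappa^4$.} The matrix $Z=B-\E B$ has $\|Z\|\le bR$ and $\|Z\|_\F\le2bR$. Moreover,
\[
pbR\lesssim\kappa R\log n\lesssim R\sqrt{n/\kappa}=\sqrt{nsR}.
\]
By \eqref{eq:Bmom} and Lemmas~\ref{lem:blocks} and~\ref{lem:plain}, the odd and even sums are controlled. The incomplete block has norm at most $bR\lesssim a$.

\emph{Step 3: the case $n\le\kappa^4$.} Now \eqref{eq:b} holds. Let $V_0$ be the number of nonzero $y_i$ in a block, and set
\[
G=\begin{cases}B\,\ind\{\|B\|\le C_1pR\}&\text{if }\ell\le4p,\\ B\,\ind\{V_0\le C_1p\}&\text{if }\ell>4p.\end{cases}
\]
We claim that, for large $C_1$,
\begin{equation}\label{eq:bad}
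\E\|B-G\|_\F^2\lesssim e^{-2p}bsR .
\end{equation}
If $\ell\le4p$, then \eqref{eq:chernoff} bounds the left side by $Cb^2R^2d^2e^{-cC_1p}$. This suffices, since $b^2R^2=bsR\cdot b\kappa\le bsR\,e^{8p}$. If $\ell>4p$, then $q:=\P(y\ne0)\le pT/R\le pe^p/\kappa$, so $bq\le9p^2e^p\ell e^{-\ell}\le1/7$. By Lemma~\ref{lem:visits}, the left side is at most
\[
R^2\,\E[V_0^2;V_0>C_1p]\lesssim R^2e^{-C_1p/2}bq\le bsR\,pe^{p-C_1p/2}.
\]
This proves \eqref{eq:bad}.

By \eqref{eq:var} and \eqref{eq:bad}, the centered sum of the matrices $B_j-G_j$ is controlled. Complete the last block to a full one. Its centered incomplete part has norm at most $bs+C_1pR+\|B-G\|$, so it is controlled too.

For the matrices $G_j$, use Proposition~\ref{prop:weighted}(a) with $\beta=bs$, $\Theta=C_1R$ and $M=p\Theta$. Take $r=b$ if $\ell\le4p$, and $r=p$ otherwise. The bounds on $\|G\|$ and $\tr G$ hold by construction, and $\beta\le R$ by \eqref{eq:b}. The moment conditions follow from \eqref{eq:Bmom} and \eqref{eq:bad}. Lemma~\ref{lem:overlap}(i) and (ii) give \eqref{eq:H}. With Lemma~\ref{lem:blocks}, this shows that the odd and even sums of $G_j-\E G$ are controlled, which proves \eqref{eq:controlled}.

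\emph{Step 4: independent samples.} By \eqref{eq:fourth}, it suffices to treat $G=Y^{\otimes2}\ind\{|Y|^2\le R\}$. Use Proposition~\ref{prop:weighted}(b) with $m=n$, $\beta=s$, $M=R$, $\Theta=R/p$, $r=p$ and $\alpha=1$. Only \eqref{eq:H} needs checking. We have $\Delta_Q\le p/4$, and for $1\le z\le p$, Lemma~\ref{lem:tail} gives
\[
\P(\Delta_Q>z)\le\frac{2p^2}\kappa\,e^{-\sqrt{C_0pz}/6}\le\frac{2p^2}\kappa\,e^{-\sqrt{C_0}(\sqrt p+z)/12}.
\]
For large $C_0$, integration yields \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Take $s=\|\Sigma\|\le K$, $Y=(X-\mu,\sqrt s)\in\R^{d+1}$ and $p=\lceil L\rceil+10$. Then \eqref{eq:setting} holds with some $R\asymp\tr\Sigma+KL^2$.

Split the trajectory into residue classes modulo $k=\lceil3/\lambda\rceil$. Each is a stationary chain with gap at least $7/8$ and length at most $n=\lceil N/k\rceil$. Adding the bounds \eqref{eq:controlled} gives $\E(\|S_N\|-Cka)_+\lesssim e^{-p}ka$. By Markov's inequality, with probability at least $1-\eta$,
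\[
\rho:=\frac{\|S_N\|}N\lesssim\frac{ka}N\lesssim\sqrt{\frac{sR}{\lambda N}}+\frac{pR}{\lambda N}.
\]
If $\lambda=1$, take $k=1$ and use the last sentence of Proposition~\ref{prop:main}. This removes the factor $p$.

Let $\Sigma'=N^{-1}\sum_i(X_i-\mu)^{\otimes2}$. The blocks of $S_N$ show that $\|\Sigma'-\Sigma\|\le\rho$ and $\sqrt s\,|\overline X-\mu|\le\rho$. Since $\oS=\Sigma'-(\overline X-\mu)^{\otimes2}\succeq0$,
\[
-\min(s,\rho+\rho^2/s)\,\Id\preceq\oS-\Sigma\preceq\rho\,\Id .
\]
Hence $\|\oS-\Sigma\|\le2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Let $D=(\Id+\eps\Sigma/\delta)^{-1/2}\preceq\Id$. The chain $(DX_i)$ has gap $\lambda$, and its stationary law has Poincar\'e constant at most $K$. Its covariance has trace at most $\tr\Sigma$ and norm at most $\delta/\eps$. Theorem~\ref{thm:op} gives $\|D(\oS-\Sigma)D\|\le\delta$ for the stated $N$. This is the claim, since $\delta D^{-2}=\eps\Sigma+\delta\,\Id$.
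\end{proof}

\subsubsection{The clipped estimator}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
If $\eps\le1/p$, apply Theorem~\ref{thm:add}. Otherwise assume $\mu=0$ by translation, and relabel the kept points as $X_1,\dots,X_n$. They form a chain with gap at least $7/8$, and $n\asymp\lambda N$. With $D$ as above, put
\[
Y=DX,\qquad s=\delta/\eps,\qquad R=\eps M/12,\qquad\text{so that}\quad\kappa=c_*\eps^2n/12 .
\]
Given $c_*\le1$, a sufficiently large constant in the theorem ensures that
\[
R\ge C_0(\tr\Sigma+Kp^3+sp^4),\qquad\kappa\le n\le\min(\kappa^2,e^p),\qquad b\ge12p\ge12/\eps .
\]
So \eqref{eq:setting} and \eqref{eq:b} hold. Moreover $\ell\le p$, $bK\le R$ and $mb\ge n/2$.

Let $x_i=X_i\ind\{|X_i|^2\le R\}$ and $\Sigma_0=\E x_i^{\otimes2}\preceq\Sigma$. Lemma~\ref{lem:tail} gives
\[
q:=\P(|X|^2>R)\le e^{-3p},\qquad\|\Sigma-\Sigma_0\|\le Re^{-3p}\le\delta/2 .
\]
With probability at least $1-nq\ge1-\eta/2$, we have $x_i=X_i$ for all $i$. It therefore suffices to analyze the algorithm on the points $x_i$.

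\emph{Bias.} For one block, write $B_0=\sum_ix_i^{\otimes2}$ and $W=\sum_ix_i$, so that $\widehat B=B_0-W^{\otimes2}/b$. Since $\E X=0$, Cauchy--Schwarz gives $(\E x_i)^{\otimes2}\preceq q\Sigma$. By \eqref{eq:var},
\[
\E W^{\otimes2}\preceq(2b+b^2q)\Sigma\preceq3b\Sigma,\qquad\E B_0^2\preceq(2bR+b^2K)\Sigma\preceq3bR\Sigma .
\]
Since $|W|^2\le b^2R$, we get $\E\widehat B^2\preceq2\E B_0^2+2R\,\E W^{\otimes2}\preceq12bR\Sigma$. Now $(z-M)_+\le z^2/(4M)$ implies
\begin{equation}\label{eq:bias}
0\preceq\Sigma-\frac1b\E[\widehat B\wedge M]\preceq(\Sigma-\Sigma_0)+\Bigl(\frac3b+\frac{3R}M\Bigr)\Sigma\preceq\frac12(\eps\Sigma+\delta\,\Id).
\end{equation}

\emph{Fluctuation.} Let $y_i=Dx_i$ and $G=D(\widehat B\wedge M)D$. Then $0\preceq G\preceq B$, $\|G\|\le M$ and $\tr G\le bR$. Since $D^2\preceq\Id$, we also have $\E G^2\preceq D\,\E[\widehat B^2]\,D\preceq12bsR\,\Id$.

Use Proposition~\ref{prop:weighted}(b) with $\beta=bs$, $\Theta=R/p$ and $r=pb$. Here $R\le M\le12pR$. Lemma~\ref{lem:overlap}(iii) gives \eqref{eq:H} and $rs\le\Theta$. The latter implies $\beta\le\Theta$ and $\beta R=rs\Theta\le\Theta^2$.

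Apply Lemma~\ref{lem:blocks} and Markov's inequality to the odd and even blocks. With probability at least $1-2e^{-2p}\ge1-\eta/2$,
\[
\frac1{mb}\Bigl\|\sum_{j=1}^m(G_j-\E G)\Bigr\|\lesssim\frac{\sqrt{nsR}+M}n\le(\sqrt{c_*}+c_*)\,\delta .
\]
The implicit constant does not depend on $c_*$, so the left side is at most $\delta/2$ for small $c_*$. Conjugate by $D^{-1}$ and add \eqref{eq:bias}.
\end{proof}

\subsection{Lower bounds}

In the targets below, the variance of the last coordinate comes from a rare event. On that event the other coordinates are unusually large, which makes their correlation with the last one hard to estimate.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The construction.} Let $K_1=K/C'\ge1$, where $C'$ is a large universal constant. Let $\xi$ be a standard exponential variable. Independently, let $g\in[-1,1]^{d-1}$ have i.i.d.\ coordinates with density $f(t)=\frac{15}{16}(1-t^2)_+^2$. These are two fixed log-concave laws on the line, so by tensorization $(\xi,g)$ has Poincar\'e constant $O(1)$.

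Put $t_1=\log K_1$ and $t_0=\max(0,\log(K_1/d))$, and define
\[
\chi=\sqrt{K_1}\,(\xi-t_1)_+,\qquad\varphi=1+\sqrt{K_1/d}\,\min\bigl((\xi-t_0)_+,\,t_1-t_0\bigr).
\]
Then $1\le\var\chi\le2$ and $1\le\E\varphi^2\le6$. On $\{\chi>0\}$, the variable $\varphi$ equals its maximum
\[
\varphi_*=1+\sqrt{K_1/d}\,\log\min(K_1,d)\le1+\sqrt{K_1}.
\]
Treating the cases $K_1\ge\sqrt d$ and $K_1<\sqrt d$ separately, we find
\[
\Lambda:=d\varphi_*^2\gtrsim d+K\log^2d .
\]

Let $U=\varphi g/(\E\varphi^2\,\E g_1^2)^{1/2}$ and $W=\chi/(\var\chi)^{1/2}$. The vector $(U,W)$ has identity covariance. For $w\in\R^{d-1}$ with $|w|\le1/4$, let $\pi_w$ be the law of $(U+Ww,W)$. Its covariance satisfies
\[
\Sigma_w=\begin{pmatrix}\Id+ww^\T&w\\w^\T&1\end{pmatrix},\qquad\tfrac12\Id\preceq\Sigma_w\preceq2\,\Id .
\]
Since $|g|\le\sqrt d$, the map $(\xi,g)\mapsto(U+Ww,W)$ is $O(\sqrt{K_1})$-Lipschitz on the support. Hence $\cpi(\pi_w)\le K$ for large $C'$.

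Let $P_w$ draw a fresh sample from $\pi_w$ with probability $\lambda$, and otherwise stay in place. This kernel is reversible and has gap $\lambda$.

\emph{Part 1.} We use Assouad's method \cite{Ass}. Let $w=4\eps\omega/\sqrt{d-1}$, with $\omega$ uniform on $\{\pm1\}^{d-1}$. Given $\xi$, changing one sign of $\omega$ translates one coordinate of the sample. In units of the corresponding coordinate of $g$, the translation is $O(\eps\chi/(\sqrt d\,\varphi_*))$. Since $\int(\sqrt{f(t)}-\sqrt{f(t-z)})^2\,dt\lesssim z^2$, the two targets have squared Hellinger distance $O(\eps^2/\Lambda)$.

Given the refresh times, a trajectory is a function of independent draws, and their expected number is at most $1+\lambda N$. Squared Hellinger distance is jointly convex and subadditive over products. So the two trajectory laws satisfy
\[
\mathrm{TV}^2\lesssim(1+\lambda N)\eps^2/\Lambda .
\]
If all these total variation distances are at most $1/2$, then any rule gets each sign wrong with probability at least $1/4$.

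On the other hand, the last column of a matrix within $\eps$ of $\Sigma_w$ has the wrong sign in at most $(d-1)/16$ of its first $d-1$ entries. An $\eps$-accurate estimator thus gets an expected fraction at most $1/16+1/10<1/4$ of the signs wrong. Hence $1+\lambda N\gtrsim\Lambda/\eps^2$, which proves part 1.

\emph{Part 2.} By part 1, $\lambda N\gtrsim d+K_1$. Take $w=0$, and split the first $d-1$ coordinates of a state $x$ into nearly equal groups $x^{(1)},x^{(2)}$. The trajectory consists of runs with independent values and independent geometric lengths of mean $1/\lambda$.

Call a run \emph{special} if its length is at least $t=\lceil\log d/(20\lambda)\rceil$ and its value has $|x^{(1)}|,|x^{(2)}|\ge c_1\sqrt\Lambda$, where $c_1$ is a small universal constant. For $\lambda\le0.99$ we have $1-\lambda\ge e^{-5\lambda}$, so the length condition has probability at least $d^{-1/4}$. The event $\xi\ge t_0+(t_1-t_0)/4$ has probability at least $d^{-1/4}\min(1,d/K_1)$, and on it $\varphi\ge\varphi_*/4$. Both halves of $g$ have norm $\gtrsim\sqrt d$ with probability at least $1/2$.

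So a run is special with probability $\gtrsim d^{-1/2}\min(1,d/K_1)$. The expected number of special runs among the first $\lfloor\lambda N/10\rfloor$ is therefore $\gtrsim\sqrt d$. For large $d$, each of the following events has probability at least $0.9$:
\begin{itemize}
\item one of these runs is special, by independence;
\item all of these runs end by time $N$, by Markov's inequality;
\item $|\overline X^{(2)}|\le c_1\sqrt\Lambda/2$, since $\E|\overline X^{(2)}|^2\le2d/(\lambda N)\lesssim1$.
\end{itemize}

Now change the sign of $x^{(1)}$ throughout the first special run. This preserves the law of the trajectory. So with probability at least $1/2$, the three events hold and the sample covariances of both trajectories are within $\eps$ of $\Sigma$.

The $(1,2)$ block of $\oS$ is $N^{-1}\sum_iX_i^{(1)}(X_i^{(2)}-\overline X^{(2)})^\T$. Comparing this block for the two trajectories gives
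\[
2\eps\ge\frac{2t}N\,|x^{(1)}|\,|x^{(2)}-\overline X^{(2)}|\ge\frac{c_1^2\,t\Lambda}N .
\]
Thus $N\gtrsim\Lambda\log d/(\lambda\eps)$.
\end{proof}

\section{Details for the applications}\label{sec:appproofs}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, take $\eta=1/d$ and set both accuracy parameters to $\eps/3$. Theorem~\ref{thm:add} gives the bound for $\oS$. It also gives the minimax bound when $\eps\le1/\log d$ or $\lambda=1$.

If $\eps>1/\log d$ and $K\le d/\log^3d$, take $N=\lceil Ad/(\lambda\eps^2)\rceil$. Then $L_*\lesssim\log d+\log A$, so Theorem~\ref{thm:clip} applies when $A$ is a large universal constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
Klartag \cite{Kla} proved that $\cpi(\pi)\lesssim\|\Sigma\|\log d$ for log-concave $\pi$. For part 1, apply Theorem~\ref{thm:op} to $(\Sigma^{-1/2}X_i)$ with $\eta=1/d$, and use $\log^3d\lesssim d$.

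For part 2, take $\eta=e^{-d^{1/4}}$ and $N=\lceil Ad/(\lambda\eps^2)\rceil$, with $A$ a large universal constant. Then $L\lesssim d^{1/4}$ and $KL^3\lesssim d$, with $K=\cpi(\pi)$. If $\eps\le d^{-1/4}$, Theorem~\ref{thm:add} applies. Otherwise $L_*\lesssim d^{1/4}+\log A$, and Theorem~\ref{thm:clip} applies.
\end{proof}

\section{Concluding remarks}

For nearly isotropic targets, we have determined the worst-case complexity of the sample covariance under a Poincar\'e inequality and a spectral gap. Block clipping attains the minimax rate unless the Poincar\'e constant exceeds $d/\log^3d$.

Two questions remain. First, we do not know whether $(d+K\log^2d)/(\lambda\eps^2)$ dependent samples suffice when $K>d/\log^3d$ and $\eps>1/\log d$. Second, the failure probability $e^{-d^{1/4}}$ in Corollary~\ref{cor:lc} is larger than the $e^{-c\sqrt d}$ known for independent samples. Our proof is limited there by the block length, which grows with $\log(1/\eta)$.

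\end{document}
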